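\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Condition}{Condition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}

\title{\Large\bf Why Structured Matrix Completion Stops at the True Rank:\\ Sharp Degrees of Freedom under Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objectives: The imputation method \textsc{Macomss} selects its rank by a rule whose thresholds contain no noise level. We ask whether noise can make this rule overshoot. This leads to a more basic question: how far can independent noise move a matrix from the matrices of rank $r$?

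Materials and Methods: We combine an inequality for rank-one updates with a martingale interpolation that reveals all noise entries at a common, bounded speed.

Results: Add independent centered noise with variances at most $\nu^2$ to any $a\times b$ matrix, $a\ge b$. The residual sum of squares of the best rank-$r$ fit grows in expectation by at most $(a-r+1)(b-r)\nu^2$. For Gaussian noise with any variance profile, the classical count $(a-r)(b-r)$ suffices. Both constants are sharp. From a matching tail bound we deduce that, with high probability, the rule does not overshoot, whatever the signal strength. It returns the exact rank once the signal clears the noise.

Discussion: The expectation inequality needs no spectral gap, incoherence, or moment beyond the second. With sporadic missingness, our rank guarantees use a small change in how observation probabilities are estimated.

Conclusions: Independent noise cannot make a singular square matrix well invertible. This explains why the rank rule works without tuning.
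\end{abstract}

\section{Background and Significance}

When hospitals record different clinical features, their merged data matrix lacks an entire block, in addition to scattered entries. \citet{tan} proposed \textsc{Macomss} for this setting. It compresses the block shared by the observed rows and columns to an $s\times s$ core, and imputes through the inverse of that core. The selected rank $\hat r$ is the largest $s$ for which the resulting regression matrix has moderate norm.

This rule goes back to \citet{ccz} and was extended to tensors by \citet{cross}. The existing analyses show that the true rank $r$ passes the test, so that $\hat r\ge r$. They do not show that larger ranks fail. The theorem of \citet{tan} caps the search by a singular value threshold that involves a noise estimate and an unspecified constant. Their appendix recommends the uncapped search for practice, without proof.

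To reject a rank $s>r$, one must show that a singular square matrix stays nearly singular after noise is added. Here the mean is arbitrary, and the noise is heteroskedastic and, because of missing entries, far from Gaussian. Three lines of work come close.

First, for i.i.d.\ standard Gaussian noise and a mean of rank at most $r$, the residual sum of squares is stochastically bounded by $\chi^2_{(a-r)(b-r)}$ \citep{schott,gkmc}. The argument uses rotation invariance. Second, the least singular value of a square matrix with centered i.i.d.\ entries of unit variance is $O(a^{-1/2})$ in probability \citep{rv,tatarko}. Those results allow neither a mean nor a variance profile, and a diagonal matrix of random signs shows that no such decay holds for general profiles. Third, stochastic rounding lifts the small singular values of tall matrices \citep{dexter,myd}. In particular, \citet{myd} study the same expected increase in the residual sum of squares as we do. They bound it from below, assuming a large spectral gap and small noise.

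In the opposite direction, projecting onto the trailing singular vectors of the mean gives the elementary upper bound $a(b-r)\nu^2$. For a large square core this is of the same order as the acceptance threshold, so it cannot settle the question.

\section{Objective}

We aim to find the worst-case effect of independent noise on the trailing singular values of a matrix, and to use it to determine the rank that \textsc{Macomss} selects when its search is not capped.

\section{Materials and Methods}

We write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for singular values, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\wedge,\vee$ for minimum and maximum. The residual sum of squares at rank $r$ is
\[
S_r(B)=\sum_{l>r}\sigma_l^2(B)=\min_{\rank(L)\le r}\|B-L\|_F^2 .
\]

\subsection{Structured and Sporadic Missing Data}

Let $Y\in\R^{p_1\times p_2}$ have a low-rank mean $A$, and partition it as
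\[
Y=\begin{bmatrix}Y_{(11)}&Y_{(12)}\\ Y_{(21)}&Y_{(22)}\end{bmatrix},\qquad Y_{(11)}\in\R^{m_1\times m_2}.
\]
Block $(22)$ is missing. Elsewhere $Y_{ij}$ is observed when $M_{ij}=1$, where $M_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$ and $\Theta$ has rank one. We call block $(11)$ the \emph{overlap}, and blocks $(12)$ and $(21)$ the \emph{flanks}. Put $m=m_1\wedge m_2$ and $p=p_1\vee p_2$. Throughout, we assume $p_1\wedge p_2\ge3(m_1\vee m_2)$.

\subsection{Algorithm}\label{sec:alg}

\begin{enumerate}
\item[Step 1.] (Weighting) Let a bullet denote summation over an index within a block. Set
\[
\hat\Theta_{ij}=\frac{M^{(kl)}_{i\bullet}M^{(kl)}_{\bullet j}}{M^{(kl)}_{\bullet\bullet}}\ \text{ on flank }(kl),\qquad
\hat\Theta_{ij}=\frac{M^{(12)}_{i\bullet}M^{(21)}_{\bullet j}M^{(11)}_{\bullet\bullet}}{M^{(12)}_{\bullet\bullet}M^{(21)}_{\bullet\bullet}}\ \text{ on the overlap}.
\]
Let $\tilde Y_{ij}=M_{ij}Y_{ij}/\hat\Theta_{ij}$, taken to be zero if undefined.

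\item[Step 2.] (Rotation) Let $\hat U_s$ hold the leading $s$ left singular vectors of $\tilde Y_{(12)}$, and $\hat V_s$ the leading $s$ right singular vectors of $\tilde Y_{(21)}$. The core is $B_s=\hat U_s^\top\tilde Y_{(11)}\hat V_s$.

\item[Step 3.] (Rank selection) Put $T_k=2\sqrt{p_k/m_k}$. Accept $s$ if $B_s$ is invertible and
\begin{equation}\label{eq:rule}
\|\tilde Y_{(21)}\hat V_sB_s^{-1}\|\le T_1\quad\text{or}\quad\|B_s^{-1}\hat U_s^\top\tilde Y_{(12)}\|\le T_2 .
\end{equation}
Let $\hat r$ be the largest accepted $s\le m$. If there is none, set $\hat r=0$ and $\hat A=0$.

\item[Step 4.] (Imputation) With $s=\hat r$, return
\[
\hat A=\begin{bmatrix}\hat U_sB_s\\ \tilde Y_{(21)}\hat V_s\end{bmatrix}B_s^{-1}\begin{bmatrix}B_s\hat V_s^\top&\hat U_s^\top\tilde Y_{(12)}\end{bmatrix}.
\]
\end{enumerate}

Steps 2--4 are those of \citet{tan}, whose rotations give the overlap weight zero when $p_k\ge2m_k$. Step 1 differs in that their row and column counts include the overlap. Leaving it out makes the rotations independent of the overlap. Without sporadic missingness the two algorithms coincide.

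\section{Results}

Formal statements are in Part~\ref{sec:theory}, and proofs are in Parts~\ref{sec:proofs} and~\ref{sec:lemmas}.

\subsection{Results for Degrees of Freedom}

Let $B\in\R^{a\times b}$ be arbitrary, with $a\ge b>r$. If $W$ has independent centered entries with variances at most $\nu^2$, Theorem~\ref{th:df} gives
\begin{equation}\label{eq:main}
\E S_r(B+W)\le S_r(B)+(a-r+1)(b-r)\,\nu^2 .
\end{equation}
For square matrices of every size, this contains
\begin{equation}\label{eq:square}
\E\,\sigma_{\min}^2(B+W)\le\sigma_{\min}^2(B)+2\nu^2 .
\end{equation}
For Gaussian noise the extra row in \eqref{eq:main} can be dropped, and the constant in \eqref{eq:square} becomes $1$.

In general the extra row is needed. Take a $2\times2$ matrix of independent signs with common mean $\mu$, so that its expectation is singular. Its squared least singular value is $2$ if the number of minus signs is odd, and $0$ otherwise. Hence $\E\sigma_{\min}^2=1-\mu^4=(1+\mu^2)\nu^2$, and the factor tends to $2$ as $\mu\to1$.

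\subsection{Results for Rank Selection}

Suppose the noise level is of order $\nu$ in all observed blocks. The noise singular values of $\tilde Y_{(21)}$ are then of order $\nu\sqrt{p_1}$, so \eqref{eq:rule} asks for $\sigma_{\min}(B_s)$ to be at least of order $\nu\sqrt m$. For $s>r$, the core is a singular matrix plus compressed noise, and its least singular value is at most of order $\nu$.

Theorem~\ref{th:over} makes this comparison rigorous for all $s$ at once. With $\theta_0$ the smallest observation probability,
\[
\Prob(\hat r>r)\le C\exp\big(-c\sqrt{m\theta_0}\big),
\]
with no assumption on the signal strength or the singular vectors of $A$. Theorem~\ref{th:exact} then gives $\hat r=r$ under a signal condition, together with error bounds for $\hat A$.

\section{Discussion}

Inequality \eqref{eq:main} also limits regularization by stochastic rounding. Rounding any rank-deficient $a\times b$ matrix to a grid of step $\varrho$ gives $\E\sigma_{\min}^2\le(a-b+2)\varrho^2/4$. \citet{myd} prove a lower bound of order $\varrho\sqrt a$ on $\sigma_{\min}$ for sufficiently tall matrices, and leave the nearly square case uncovered. When $a-b=o(a)$, such a bound fails for every rank-deficient input.

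Our rank guarantees have three limitations. With sporadic missingness, we do not prove them for the original weights of \citet{tan}. The constants are not optimized, and they deteriorate exponentially in the heterogeneity parameter $\kappa$ below. Finally, the mean must be exactly low-rank.

\section{Conclusion}

The classical count of residual degrees of freedom remains an upper bound under arbitrary independent noise once one row is added. As a result, the stability test in \textsc{Macomss} is also a consistent rank selector that needs no estimate of the noise level.

\appendix

\section{Theoretical Framework}\label{sec:theory}

The first two theorems allow the noise to be compressed on both sides, as it is in the core $B_s$. Fix integers $a\ge b>r\ge0$ and deterministic matrices
\[
B\in\R^{a\times b},\qquad F\in\R^{n_1\times a},\qquad G\in\R^{n_2\times b},\qquad \|F\|\vee\|G\|\le1 .
\]
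Let $W\in\R^{n_1\times n_2}$ have independent centered entries. Write $h=a-r$, $k=b-r$, and $d=(h+1)k$.

\begin{Theorem}[Sharp degrees of freedom]\label{th:df}
If $\E W_{ij}^2\le\nu^2$ for all $i,j$, then
\[
\E S_r(B+F^\top WG)\le S_r(B)+(h+1)k\,\nu^2 .
\]
If the entries are also Gaussian, $(h+1)k$ may be replaced by $hk$. For each $h\ge k\ge1$, neither constant can be lowered uniformly in $r$, even when $F$ and $G$ are identity matrices.
\end{Theorem}

\begin{Theorem}[Tail bound]\label{th:tail}
Suppose $\E[W_{ij}^2e^{|W_{ij}|/K}]\le\nu^2$ for all $i,j$, where $K\ge\nu>0$. There is an absolute constant $C$ such that, for every $u>0$, with probability at least $1-e^{-u}$,
\[
S_r(B+F^\top WG)^{1/2}\le S_r(B)^{1/2}+C\nu\sqrt{d+u}+CKu .
\]
\end{Theorem}

We now return to the algorithm of Section~\ref{sec:alg}. Let $X_{ij}=M_{ij}Y_{ij}/\Theta_{ij}$, and let $\theta_0$ be the minimum of $\Theta_{ij}$ over the observed blocks. Constants $C,c>0$ depend only on $\kappa$ in Condition~\ref{c:flank} and may change between appearances.

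\begin{Condition}[Observations]\label{c:obs}
The $Y_{ij}$ are independent, $\E Y_{ij}=A_{ij}$, and $(\E|Y_{ij}|^q)^{1/q}\le\tau\sqrt q$ for all $q\ge1$.
\end{Condition}

In particular, $|A_{ij}|\le\tau$. The effective noise level is $\nu_0=\tau/\sqrt{\theta_0}$.

\begin{Condition}[Missingness]\label{c:miss}
The $M_{ij}$ are independent of each other and of $Y$, $\rank(\Theta)=1$, and $m\theta_0\ge C_0\log p$ for a sufficiently large $C_0=C_0(\kappa)$.
\end{Condition}

\begin{Condition}[Noise in the flanks]\label{c:flank}
For some $\kappa\ge1$, every entry of the flanks satisfies $\Var(X_{ij})\ge\nu_0^2/\kappa$.
\end{Condition}

Condition~\ref{c:flank} holds when the observation probabilities are of a common order and the variances of the $Y_{ij}$ are of order $\tau^2$. The variance profile is otherwise arbitrary.

\begin{Theorem}[No overshoot]\label{th:over}
Assume Conditions~\ref{c:obs}--\ref{c:flank} and $r=\rank(A)\le m/4$. Then
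\[
\Prob(\hat r>r)\le C\exp\big(-c\sqrt{m\theta_0}\big).
\]
\end{Theorem}

For $r\ge1$, let $A=U\Sigma V^\top$ be the compact SVD. Split the rows of $U$ into $U_{(1)},U_{(2)}$ after row $m_1$, and those of $V$ into $V_{(1)},V_{(2)}$ after row $m_2$.

\begin{Theorem}[Exact rank]\label{th:exact}
In the setting of Theorem~\ref{th:over}, suppose all singular values of $\sqrt{p_1/m_1}\,U_{(1)}$ and $\sqrt{p_2/m_2}\,V_{(1)}$ lie in $[3/4,5/4]$. Suppose also that $\sigma_r(A)\ge C'\nu_0\sqrt{p_1p_2/m}$ for a sufficiently large constant $C'$. Then, with probability at least $1-C\exp(-c\sqrt{m\theta_0})$,
\[
\hat r=r,\qquad \|\hat A-A\|^2\le C\frac{\tau^2p_1p_2}{\theta_0m},\qquad \|\hat A-A\|_F^2\le C\frac{\tau^2p_1p_2\,r}{\theta_0m}.
\]
\end{Theorem}

\begin{remark}
The assumption on $U_{(1)},V_{(1)}$ is the usual consequence of incoherence and uniform sampling of rows and columns. The error bounds have the order of the lower bounds stated in Theorem~2 of \citet{tan}. The new point is that the uncapped search finds the exact rank and attains them.
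\end{remark}

\begin{remark}
Some form of Condition~\ref{c:flank} is necessary. Let $A=0$ and $\Theta\equiv1$, with $N(0,1)$ entries in the overlap and $N(0,\epsilon^2)$ entries in the flanks. Both norms in \eqref{eq:rule} are proportional to $\epsilon$, so $\Prob(\hat r=m)\to1$ as $\epsilon\to0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $P_E$ for the orthogonal projection onto a subspace $E$. Given $H\in\R^{a\times b}$ and a full SVD of it, let $E_0$ be the span of its last $h$ left singular vectors. Let $\Pi$ project onto the span of its last $k$ right singular vectors. Thus $S_r(H)=\|H\Pi\|_F^2=\|P_{E_0}H\|_F^2$.

\subsection{Proof of Theorem~\ref{th:df}}

\noindent(\emph{Step 1}) We first bound the effect of one entry. Let $u_i^\top$ and $v_j^\top$ be the rows of $F$ and $G$. Then $F^\top WG=\sum_{i,j}W_{ij}u_iv_j^\top$, with $\sum_iu_iu_i^\top\preceq I$ and $\sum_jv_jv_j^\top\preceq I$.

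Fix any $H$. Let $E_j$ be the subspace that Lemma~\ref{lm:update} assigns to $v_j$, and set $\Lambda_{ij}=P_{E_j}u_iv_j^\top\Pi$. For all real $z$,
\begin{equation}\label{eq:one}
S_r(H+zu_iv_j^\top)\le\|H\Pi+z\Lambda_{ij}\|_F^2=S_r(H)+2\ell_{ij}z+c_{ij}z^2,
\end{equation}
where $\ell_{ij}=u_i^\top H\Pi v_j$ and $c_{ij}=\|P_{E_j}u_i\|^2\|\Pi v_j\|^2\le1$. Since $E_j$ does not depend on $i$,
\begin{equation}\label{eq:sums}
\sum_{i,j}c_{ij}\le\sum_j\dim(E_j)\|\Pi v_j\|^2\le d,\qquad \sum_{i,j}\ell_{ij}^2=\|FH\Pi G^\top\|_F^2\le S_r(H).
\end{equation}

\noindent(\emph{Step 2}) The coefficients $c_{ij}$ change with $H$, so we cannot add the entries one after another. We add them in small pieces and in random order.

Fix $N$ and let $n=n_1n_2$. By Lemma~\ref{lm:split}(a), the $W_{ij}$ are the terminal values of independent $N$-step martingales that start at zero and whose increments have conditional variances at most $\nu^2/N$. Keep each martingale constant after step $N$. At every time $t=1,2,\dots$, draw a position $(i,j)$ uniformly and independently of everything else, and advance its martingale by one step. Let $W^{(t)}$ hold the current values, and put $H_t=B+F^\top W^{(t)}G$.

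Given the past, the next increment at each position is centered. Applying \eqref{eq:one} and \eqref{eq:sums} at $H_t$ gives
\[
\E S_r(H_{t+1})\le\E S_r(H_t)+\frac{d\nu^2}{nN}.
\]
Take $t=\lceil(1+\epsilon)nN\rceil$, and let $\mathcal E$ be the event that every position has been drawn at least $N$ times by then. On $\mathcal E$ we have $W^{(t)}=W$, and $\mathcal E$ is independent of $W$. Since $S_r\ge0$,
\[
\Prob(\mathcal E)\,\E S_r(B+F^\top WG)\le\E S_r(H_t)\le S_r(B)+\frac{t}{nN}\,d\nu^2 .
\]
By the law of large numbers, $\Prob(\mathcal E)\to1$ as $N\to\infty$. Letting $\epsilon\to0$ proves the first claim.

\medskip\noindent(\emph{Step 3}) Now let $W$ be Gaussian, and put $f(w)=S_r(B+F^\top wG)$. The function $f(w)-\|w\|_F^2$ is an infimum of concave quadratics, so it is concave. By Alexandrov's theorem \citep[Sections 6.3--6.4]{eg}, $f$ has a second-order expansion almost everywhere. Moreover, the singular part of its distributional Hessian is negative semidefinite.

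Fix a point $w$ with such an expansion. Put $H=B+F^\top wG$, and let $2Q_j$ be the Hessian block for column $j$. Adding $z$ to that column turns $H$ into $H'=H+F^\top zv_j^\top$. Both $\|P_{E_0}H'\|_F^2$ and $\|H'\Pi\|_F^2$ bound $S_r(H')$ from above, with equality at $z=0$. Therefore
\[
Q_j\preceq\|v_j\|^2FP_{E_0}F^\top,\qquad Q_j\preceq\|\Pi v_j\|^2I .
\]
By the first inequality, $Q_j$ has at most $h$ positive eigenvalues. By the second, each is at most $\|\Pi v_j\|^2$. The covariance matrix of each column of $W$ lies between $0$ and $\nu^2I$, so
\[
\frac12\sum_{i,j}\Var(W_{ij})\frac{\partial^2f}{\partial w_{ij}^2}\le\nu^2h\sum_j\|\Pi v_j\|^2\le hk\nu^2 .
\]
This holds in the sense of distributions, and hence everywhere for a mollification $f_\epsilon$ of $f$. Integrating the derivative of $t\mapsto\E f_\epsilon(\sqrt t\,W)$ over $[0,1]$ gives $\E f_\epsilon(W)\le f_\epsilon(0)+hk\nu^2$. Since $f$ has quadratic growth, we may let $\epsilon\to0$.

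\medskip\noindent(\emph{Step 4}) We prove sharpness. Let $b>k$ be a multiple of $k$, and set $r=b-k$ and $a=r+h$. Split the $b$ coordinates into $k$ equal groups, and let $\Pi$ project onto the vectors that are constant on each group. Then $\Pi_{ii}=k/b$. Let $B$ be $I-\Pi$ with $h-k$ zero rows appended, so that $P_{E_0}=\operatorname{diag}(\Pi,I_{h-k})$. Near $B$, the rank-$r$ matrices form a smooth manifold, and
\[
S_r(B+\Delta)=\|P_{E_0}\Delta\Pi\|_F^2+O(\|\Delta\|^3).
\]
For i.i.d.\ Gaussian noise, Fatou's lemma gives $\liminf_{\nu\to0}\E S_r(B+W)/\nu^2\ge hk$.

For the general constant, let $W_{ii}=\epsilon-\xi_i$ for $i\le b$, with $\xi_i\sim\mathrm{Bernoulli}(\epsilon)$. Let all other entries be $\pm\sqrt\epsilon$ with equal probability. All variances are at most $\epsilon$. By the expansion above, the event that every $\xi_i$ vanishes contributes $(hk-k^2/b)\epsilon+o(\epsilon)$ to $\E S_r(B+W)$.

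The event that $\xi_i$ alone equals one has probability $\epsilon+o(\epsilon)$. On it, $B+W$ tends to $I-\Pi-e_ie_i^\top$ with zero rows appended. That square matrix has the eigenvalue $0$ with multiplicity $k-1$, the eigenvalues $\pm\sqrt{k/b}$, and otherwise the eigenvalue $1$. Its residual $S_r$ is therefore $k/b$. Summing over $i$,
\[
\liminf_{\epsilon\to0}\ \epsilon^{-1}\E S_r(B+W)\ge hk-k^2/b+k .
\]
Letting $b\to\infty$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:tail}}

Let $\rho=\nu\sqrt d$ and $0<\gamma\le1/(3K)$, and define $\Phi(H)=\exp\{\gamma(\rho^2+S_r(H))^{1/2}\}$. By \eqref{eq:one},
\[
\Phi(H+zu_iv_j^\top)\le e^{\gamma g_{ij}(z)},\qquad g_{ij}(z)=\big(\rho^2+\|H\Pi+z\Lambda_{ij}\|_F^2\big)^{1/2},
\]
with equality at $z=0$. We have $|g_{ij}'|\le1$ and $0\le g_{ij}''\le c_{ij}/\rho$. Hence $g_{ij}'(z)^2\le g_{ij}'(0)^2+2c_{ij}|z|/\rho$, and
\[
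\big(e^{\gamma g_{ij}}\big)''(z)\le\Phi(H)\big\{\gamma^2g_{ij}'(0)^2+\gamma c_{ij}/\rho\big\}e^{3\gamma|z|}.
\]
Also $\sum_{i,j}g_{ij}'(0)^2\le1$ by \eqref{eq:sums}.

Repeat Step 2 above with the $2N$-step martingales of Lemma~\ref{lm:split}(b). Taylor's formula gives
\[
\E\Phi(H_{t+1})\le\Big\{1+\frac{C\nu^2}{nN}\Big(\gamma^2+\frac{\gamma d}{\rho}\Big)\Big\}\E\Phi(H_t).
\]
By time $t=3nN$, every position has been drawn at least $2N$ times with probability tending to one. Letting $N\to\infty$ as before,
\[
\E\exp\big\{\gamma S_r(B+F^\top WG)^{1/2}\big\}\le\exp\big\{\gamma S_r(B)^{1/2}+C\gamma\nu\sqrt d+C\gamma^2\nu^2\big\}.
\]
Markov's inequality with $\gamma=(\sqrt u/\nu)\wedge(3K)^{-1}$ finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:over}}

\noindent(\emph{Step 1}) We control the weights. Because $\Theta$ has rank one, replacing every count in $\hat\Theta_{ij}$ by its mean gives $\Theta_{ij}$. On each observed block, it follows that
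\begin{equation}\label{eq:scale}
\tilde Y_{(kl)}=\omega D_1X_{(kl)}D_2
\end{equation}
whenever the counts are positive. Here $D_1$ and $D_2$ are diagonal, and hold the ratios of expected to observed row and column counts. The scalar $\omega$ is a product of at most three such ratios, or their inverses, for block totals. For the overlap, $D_1$ and $D_2$ depend only on the flanks.

Let $\mathcal G_0$ be the event that every count is between $1/2$ and $3/2$ times its mean. There are at most $Cp$ counts, each with mean at least $m\theta_0$. Chernoff's bound and Condition~\ref{c:miss} give $\Prob(\mathcal G_0^c)\le Ce^{-cm\theta_0}$. On $\mathcal G_0$, the diagonal entries of $D_1,D_2$ lie in $[2/3,2]$, and $c\le\omega\le C$.

Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the event in Lemma~\ref{lm:flank}. Then $\Prob(\mathcal G^c)\le Ce^{-cm\theta_0}$.

\medskip\noindent(\emph{Step 2}) We show that an accepted core is well invertible. Suppose $\mathcal G$ holds and $s$ passes the first test in \eqref{eq:rule}; the second test is symmetric. By \eqref{eq:scale} and Lemma~\ref{lm:flank},
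\[
\sum_{l\le m}\sigma_l^{-2}(\tilde Y_{(21)})\le \frac{Cm}{p_1\nu_0^2}.
\]
In particular, $\sigma_s^2(\tilde Y_{(21)})\ge cp_1\nu_0^2$ if $s\le m/2$. The columns of $\tilde Y_{(21)}\hat V_s$ are orthogonal, so the test says that $\|\operatorname{diag}(\sigma_l(\tilde Y_{(21)}))_{l\le s}\,B_s^{-1}\|\le T_1$. Since $T_1^2\le4p_1/m$, there are constants $c_1,C_1$ such that
\begin{align}
\sigma_{\min}(B_s)&\ge c_1\nu_0\sqrt m&&\text{if }s\le m/2,\label{eq:small}\\
\|B_s^{-1}\|_F^2&\le C_1/\nu_0^2&&\text{for any }s\le m.\label{eq:large}
\end{align}

\noindent(\emph{Step 3}) We show that cores with $s>r$ have small singular values. Condition on flanks whose counts are in the range required by $\mathcal G_0$. Then $F=D_1\hat U_s/2$ and $G=D_2\hat V_s/2$ are fixed matrices of norm at most one. On $\mathcal G_0$,
\[
B_s=4\omega\big(F^\top A_{(11)}G+F^\top WG\big),\qquad W=X_{(11)}-A_{(11)} .
\]
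The entries of $W$ are independent, centered, and independent of the flanks. Splitting on the value of $M_{ij}$ gives
\[
\E\big[W_{ij}^2e^{\theta_0|W_{ij}|/\tau}\big]\le e\tau^2+\Theta_{ij}^{-1}\E\big[(|Y_{ij}|+\tau)^2e^{1+|Y_{ij}|/\tau}\big]\le C\nu_0^2 .
\]
Thus Theorem~\ref{th:tail} applies with $\nu=C\nu_0$ and $K=C\nu_0/\sqrt{\theta_0}$. For $1\le k\le s-r$ we have $S_{s-k}(F^\top A_{(11)}G)=0$. Use the theorem at rank $s-k$, where $d=k(k+1)$, with $u=t\sqrt{\theta_0}$. For a constant $C_2$ and all $t\ge1$,
\begin{equation}\label{eq:core}
\Prob\Big(\mathcal G\cap\big\{S_{s-k}(B_s)^{1/2}>C_2\nu_0(k+t)\big\}\Big)\le e^{-t\sqrt{\theta_0}} .
\end{equation}

\noindent(\emph{Step 4}) Let $r<s\le m/2$. Take $k=\lceil\eta(s-r)\rceil$ and $t=c_1\sqrt{km}/(3C_2)$. For a small constant $\eta\in(0,1)$ and large $C_0$, we have $t\ge1$ and $C_2k\le c_1\sqrt{km}/2$. If $s$ is accepted on $\mathcal G$, then \eqref{eq:small} gives
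\[
S_{s-k}(B_s)^{1/2}\ge c_1\nu_0\sqrt{km}>C_2\nu_0(k+t).
\]
By \eqref{eq:core}, this has probability at most $\exp(-c\sqrt{(s-r)m\theta_0})$. The sum of these bounds over $s>r$ is at most $C\exp(-c\sqrt{m\theta_0})$.

\medskip\noindent(\emph{Step 5}) Let $s>m/2$, so that $s-r>m/4$. Fix an integer $J>32C_1C_2^2$, and put $k_j=2^j\lfloor2^{-J-3}m\rfloor$ for $0\le j\le J+1$. For large $C_0$, these integers lie between $cm$ and $m/4$. Apply \eqref{eq:core} with $k=t=k_j$. On $\mathcal G$, outside an event of probability $Ce^{-cm\sqrt{\theta_0}}$, we have $S_{s-k_j}(B_s)\le4C_2^2\nu_0^2k_j^2$ for every $j$.

Write $\lambda_1\le\dots\le\lambda_s$ for the singular values of $B_s$. For $j\le J$,
\[
k_j\lambda_{k_j}^2\le S_{s-k_{j+1}}(B_s)\le16C_2^2\nu_0^2k_j^2 .
\]
If $B_s$ is invertible, it follows that
\[
\|B_s^{-1}\|_F^2\ge\sum_{j=1}^J\frac{k_j-k_{j-1}}{\lambda_{k_j}^2}\ge\frac{J}{32C_2^2\nu_0^2}>\frac{C_1}{\nu_0^2}.
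\]
By \eqref{eq:large}, $s$ is rejected. A union bound over $s$ costs $Cme^{-cm\sqrt{\theta_0}}$, which is at most $Ce^{-cm\theta_0}$ by Condition~\ref{c:miss}. Adding the bounds from Steps 1, 4 and 5 proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:exact}}

It remains to show that $r$ is accepted and to bound the error. This part follows the plan of \citet{ccz} and \citet{tan}.

\medskip\noindent(\emph{Step 1}) Let $\Delta=\tilde Y-A$ on the observed blocks. By Lemma~\ref{lm:noise}, with probability at least $1-Ce^{-cm\theta_0}$,
\[
\|\Delta_{(11)}\|\le\frac{\delta}{T_1T_2},\quad\|\Delta_{(12)}\|\le\frac\delta{T_1},\quad\|\Delta_{(21)}\|\le\frac\delta{T_2},\qquad\text{where }\delta=C\nu_0\sqrt{p_1p_2/m}.
\]
Choose $C'$ so that $\sigma_r(A)\ge22\delta$.

The singular values of $U_{(1)}$ lie in $[3/(2T_1),5/(2T_1)]$, and $\sigma_{\min}(U_{(2)})\ge(1-25/48)^{1/2}\ge2/3$. With $L=U_{(2)}U_{(1)}^+$ and $L'=U_{(1)}U_{(2)}^+$, we obtain
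\[
A_{(21)}=LA_{(11)},\quad A_{(11)}=L'A_{(21)},\qquad\|L\|\le2T_1/3,\quad\|L'\|\le4/T_1 .
\]
Likewise, $A_{(12)}=A_{(11)}R$, $A_{(22)}=A_{(21)}R$ and $A_{(11)}=A_{(12)}R'$, with $\|R\|\le2T_2/3$ and $\|R'\|\le4/T_2$. Also $\sigma_r(A_{(21)})\ge\sigma_r(A)/T_2$.

Let $\Gamma_1=\hat U_r\hat U_r^\top$ and $\Gamma_2=\hat V_r\hat V_r^\top$. Weyl's inequality gives $\|(I-\Gamma_1)A_{(12)}\|\le2\delta/T_1$ and $\|A_{(21)}(I-\Gamma_2)\|\le2\delta/T_2$. Multiplying by $R'$ and $L'$,
\[
\|(I-\Gamma_1)A_{(11)}\|\vee\|A_{(11)}(I-\Gamma_2)\|\le8\delta/(T_1T_2).
\]

\noindent(\emph{Step 2}) Take a unit vector $x\in\R^r$ and let $y=\hat V_rx$. Then $\|A_{(11)}y\|\le\|B_rx\|+9\delta/(T_1T_2)$, so
\[
\frac{21\delta}{T_2}\le\sigma_r(\tilde Y_{(21)})\le\|\tilde Y_{(21)}y\|\le\frac23T_1\|B_rx\|+\frac{7\delta}{T_2}.
\]
Hence $0<\|\tilde Y_{(21)}y\|\le T_1\|B_rx\|$. Thus $B_r$ is invertible and passes the first test. By Theorem~\ref{th:over}, $\hat r=r$ with the stated probability.

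\medskip\noindent(\emph{Step 3}) Let $\hat L=\tilde Y_{(21)}\hat V_rB_r^{-1}\hat U_r^\top$. Then $\|\hat L\|\le T_1$ and $\hat L\tilde Y_{(11)}\Gamma_2=\tilde Y_{(21)}\Gamma_2$. Therefore
\[
\hat LA_{(11)}-A_{(21)}=(\Delta_{(21)}-\hat L\Delta_{(11)})\Gamma_2+(\hat LA_{(11)}-A_{(21)})(I-\Gamma_2)
\]
has norm at most $12\delta/T_2$. It follows that
\[
\|\hat A_{(22)}-A_{(22)}\|=\|\hat L\Delta_{(12)}+(\hat LA_{(11)}-A_{(21)})R\|\le9\delta .
\]
The other blocks of $\hat A$ are $\Gamma_1\tilde Y_{(11)}\Gamma_2$, $\Gamma_1\tilde Y_{(12)}$ and $\tilde Y_{(21)}\Gamma_2$. By Step 1, each has error at most $C\delta$. Finally, $\rank(\hat A-A)\le2r$ gives the Frobenius bound. \hfill$\square$

\section{Technical Lemmas}\label{sec:lemmas}

The first lemma is the source of the extra row in \eqref{eq:main}.

\begin{Lemma}\label{lm:update}
For any $H\in\R^{a\times b}$ and $v\in\R^b$, there is a subspace $E\supseteq E_0$ with $\dim E\le h+1$ such that
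\[
S_r(H+wv^\top)\le\|H\Pi+P_Ewv^\top\Pi\|_F^2\qquad\text{for all }w\in\R^a .
\]
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{lm:update}.}
If $r=0$, take $E=\R^a$. Otherwise, use singular vector coordinates to write $H=\operatorname{diag}(H_1,H_2)$ with $H_1\in\R^{r\times r}$, and split $v=(v',v'')$ accordingly.

There is a nonzero $y\in\R^r$ such that $H_1^\top y$ and $v'$ span a space of dimension at most one. Indeed, if $H_1$ is singular, take $y\in\ker H_1^\top$. If $v'=0$, take any $y\neq0$. In the remaining case, take $y=H_1^{-\top}v'$.

Let $E=\operatorname{span}\{(y,0)\}\oplus E_0$ and $H'=H+wv^\top$. Every row of $P_EH'(I-\Pi)$ is a linear combination of $(H_1^\top y,0)$ and $(v',0)$, so this matrix has rank at most one. The matrix $(I-P_E)H'$ has rank at most $a-\dim E=r-1$. Their sum $H'-P_EH'\Pi$ therefore has rank at most $r$, and $S_r(H')\le\|P_EH'\Pi\|_F^2$. The claim follows because $P_EH\Pi=H\Pi$. \hfill$\square$

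\begin{Lemma}\label{lm:split}
Let $\xi$ be centered with finite variance, and let $N\ge1$.
\begin{enumerate}
\item[(a)] There is an $N$-step martingale that starts at zero, ends with the law of $\xi$, and has increments of conditional variance exactly $\Var(\xi)/N$.
\item[(b)] If $\E[\xi^2e^{|\xi|/K}]\le\nu^2\le K^2$, there is a $2N$-step martingale with the same start and terminal law whose increments $\zeta$ satisfy $\E[\zeta^2e^{|\zeta|/K}\mid\mathrm{past}]\le C\nu^2/N$, with $C$ absolute.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{lm:split}.}
(a) As in \citet{bass}, realize $\xi$ as a function of a Brownian motion at time one, with filtration $(\mathcal F_t)$. Martingales in this filtration are continuous. Hence $\Var(\xi\mid\mathcal F_t)$ moves continuously from $\Var(\xi)$ at $t=0$ to zero at $t=1$. Let $t_l$ be the first time it equals $(1-l/N)\Var(\xi)$. These stopping times are nondecreasing.

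By optional stopping, $\Var(\xi\mid\mathcal F_{t_l})=(1-l/N)\Var(\xi)$. So the martingale $\E[\xi\mid\mathcal F_{t_l}]$, $0\le l\le N$, ends at $\xi$. The law of total variance gives the conditional variances of its increments.

(b) Let $\mathcal B=\{|\xi|>2\nu\}$. Then $\Prob(\mathcal B)\le1/4$ and $|\E\xi1_{\mathcal B}|\le\nu/2$. Draw $I$ uniformly from $\{1,\dots,N\}$, independently of $\xi$. At step $l\le N$, reveal whether $\mathcal B\cap\{I=l\}$ occurred, and if so reveal $\xi$. As long as $\xi$ is unrevealed, its conditional mean is
\[
x_l=-\frac{(l/N)\,\E\xi1_{\mathcal B}}{1-(l/N)\Prob(\mathcal B)},\qquad\text{so that}\quad|x_l|\le\nu,\quad|x_l-x_{l-1}|\le\nu/N .
\]
Each increment $\zeta$ of the conditional mean therefore satisfies
\[
\E[\zeta^2e^{|\zeta|/K}\mid\mathrm{past}]\le\frac4{3N}\E\big[(|\xi|+\nu)^2e^{(|\xi|+\nu)/K}1_{\mathcal B}\big]+\frac{e\nu^2}{N^2}\le\frac{C\nu^2}N .
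\]
After $N$ steps, either $\xi$ is known or its conditional law is supported on $[-2\nu,2\nu]$. In the first case, keep the martingale constant. In the second, apply (a) to the centered conditional law. The resulting increments are bounded by $4\nu\le4K$ and have conditional variances at most $4\nu^2/N$. \hfill$\square$

\medskip
The next lemma adapts the distance argument of \citet{tv}.

\begin{Lemma}\label{lm:flank}
Under Conditions~\ref{c:obs}--\ref{c:flank}, with probability at least $1-Ce^{-cm\theta_0}$,
\[
\sum_{l\le m}\sigma_l^{-2}(X_{(21)})\le\frac{Cm}{p_1\nu_0^2},\qquad\sum_{l\le m}\sigma_l^{-2}(X_{(12)})\le\frac{Cm}{p_2\nu_0^2}.
\]
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{lm:flank}.}
By symmetry, we treat $X_{(21)}$. Deleting columns does not increase singular values, so keep only $m$ of them. The number of rows is $n=p_1-m_1\ge2m\vee(2p_1/3)$. Let $\operatorname{dist}_j$ be the distance from column $j$ to the span of the others. If all these distances are positive, the diagonal of the inverse Gram matrix gives $\sum_l\sigma_l^{-2}=\sum_j\operatorname{dist}_j^{-2}$.

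Fix $j$ and condition on the other columns. Then $\operatorname{dist}_j=\|\Gamma x\|$, where $x$ is column $j$ and $\Gamma$ is a fixed projection of rank at least $n/2$. Call a coordinate exceptional if $|Y_{ij}|>L\tau$, where $L^2=80\kappa$. This has probability at most $2/L^2$. Except with probability $e^{-cn}$, there are at most $n/4$ exceptional coordinates. Condition on their positions and values.

The remaining coordinates are independent and bounded by $L\tau/\theta_0$. If $X_{ij}'$ is an independent copy of $X_{ij}$, their conditional variances are at least
\[
\Var(X_{ij})-\E\big[(X_{ij}-X_{ij}')^21_{\{|Y_{ij}|>L\tau\}}\big]\ge\frac{\nu_0^2}\kappa-\frac{40\nu_0^2}{L^2}=\frac{\nu_0^2}{2\kappa}.
\]
Here we used $\E Y_{ij}^2\le2\tau^2$ and $\E Y_{ij}^4\le16\tau^4$. The diagonal entries of $\Gamma$ over these coordinates sum to at least $n/4$. So the conditional mean of $\|\Gamma x\|^2$ is at least $n\nu_0^2/(8\kappa)$.

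A convex $1$-Lipschitz function of independent variables bounded by $K$ deviates from its median by more than $t$ with probability at most $4e^{-ct^2/K^2}$ \citep{tal}. In particular, its median is within $CK$ of its $L^2$ norm when it is nonnegative. Take $K=L\tau/\theta_0$, and note that $n\nu_0^2/K^2=n\theta_0/L^2$ is large. We obtain $\operatorname{dist}_j^2\ge cn\nu_0^2$ with probability at least $1-Ce^{-cn\theta_0}$. A union bound over $j$ finishes the proof. \hfill$\square$

\begin{Lemma}\label{lm:noise}
Under Conditions~\ref{c:obs} and~\ref{c:miss}, an observed block of size $a\times b$ satisfies $\|\tilde Y_{(kl)}-A_{(kl)}\|\le C\nu_0\sqrt{a+b}$ with probability at least $1-Ce^{-cm\theta_0}$.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{lm:noise}.}
We drop the block index and note that $a\wedge b\ge m$. On $\mathcal G_0$, \eqref{eq:scale} gives
\[
\|\tilde Y-A\|\le C\|X-A\|+\|\omega D_1AD_2-A\|_F .
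\]

For the first term, let $q=m\theta_0\ge\log p$. Symmetrize, and then apply the comparison principle for symmetric variables with dominated tails \citep[Lemma 4.6]{lt}, conditionally on $M$. This bounds the $L^q$ norm of $\|X-A\|$ by $C\tau$ times that of $\|(g_{ij}M_{ij}/\Theta_{ij})\|$, where the $g_{ij}$ are independent standard normal variables.

For fixed coefficients $\beta_{ij}$, Theorem 3.1 of \citet{bvh} gives
\[
\E\|(g_{ij}\beta_{ij})\|\le C\big(\varsigma+\max_{i,j}|\beta_{ij}|\sqrt{\log p}\big),
\]
where $\varsigma$ is the largest Euclidean norm of a row or column of $(\beta_{ij})$. Take $\beta_{ij}=M_{ij}/\Theta_{ij}$. By Gaussian concentration, the conditional $L^q$ norm is at most $C(\varsigma+\sqrt q/\theta_0)$.

Now $\theta_0^2\varsigma^2$ is a maximum of at most $2p$ sums of independent $[0,1]$-valued variables, and each sum has mean at most $(a+b)\theta_0$. By Chernoff's bound, its $L^q$ norm is at most $C\{(a+b)\theta_0+\log p+q\}\le C(a+b)\theta_0$. Markov's inequality then gives $\|X-A\|\le C\nu_0\sqrt{a+b}$ with probability at least $1-e^{-q}$.

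For the second term, let $\epsilon_i$, $\epsilon_j'$ and $\epsilon''_l$ be the relative errors of the row counts, the column counts, and the at most three totals. On $\mathcal G_0$,
\[
\|\omega D_1AD_2-A\|_F^2\le C\tau^2\Big(b\sum_i\epsilon_i^2+a\sum_j(\epsilon_j')^2+ab\sum_l(\epsilon_l'')^2\Big).
\]
These three kinds of counts have means at least $b\theta_0$, $a\theta_0$ and $ab\theta_0$, respectively. For a count with mean $\mu$ and relative error $\epsilon$, Chernoff's bound gives $\Prob\{\mu(\epsilon^2\wedge1)>t\}\le2e^{-t/3}$. The row counts are mutually independent, and so are the column counts. Bernstein's inequality therefore bounds the right side by $C\tau^2(a+b)/\theta_0$ on $\mathcal G_0$, except with probability $Ce^{-(a+b)}$. \hfill$\square$

\end{document}
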